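\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{Min-max regret scheduling of unit jobs with equal weights and interval due-dates: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sequencing of unit-length, equally weighted jobs on a single machine, when each due-date is only known to lie in an interval with positive integer endpoints. The goal is to minimize the maximum regret of the number of late jobs. Drwal (arXiv:1708.03252) states that a greedy $O(n^2)$ algorithm is optimal for this problem. A three-job instance shows that this statement is false as printed. We prove that it holds on every instance after one correction: the jobs selected to be on-time are placed as late as possible, rather than first. The corrected algorithm runs in time $O(n\log n)$. Its optimality proof is a short, self-contained count that needs neither exchange arguments nor matroid theory. We also show that the uncorrected algorithm has maximum regret at most $2Z^*+1$, where $Z^*$ is the optimum, and that this bound is tight.
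\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that $n$ jobs of unit length must be ordered on a single machine before their due-dates are revealed. All that is known about the due-date of job $j$ is that it belongs to an interval $[d_j^-,d_j^+]$. Once the due-dates are known, we can compare the number of late jobs in the chosen schedule with the least number achievable in hindsight. The difference is the regret, and we seek a schedule whose largest possible regret is smallest.

The main theorem of Drwal \cite[Theorem 3]{drwal} asserts that this problem is solved by a greedy procedure, called Algorithm A. It scans the jobs by nondecreasing $d_j^+$, and adds a job to a set $I$ whenever all jobs of the enlarged set can meet their lower bounds $d_j^-$ together. The jobs of $I$ are put on the first $|I|$ positions, so that they meet these bounds. The other jobs follow by non-increasing $d_j^+$.

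In this form the theorem cannot be proved, because it is false. Take three jobs with the intervals
\begin{equation}\label{eq:example}
[1,1],\qquad [1,2],\qquad [3,3].
\end{equation}
Algorithm A selects $I=\{1,3\}$ and returns the schedule $(1,3,2)$. If $d_2=2$, then job 2 is late although all jobs could be on-time, so the regret is $1$. The schedule $(1,2,3)$, however, always has regret $0$. Only job 2 can be late in it, and only when $d_2<2$, in which case no schedule completes both job 1 and job 2 on-time.

The fault lies solely in putting $I$ first. We keep the selection of $I$ and the order of the other jobs, but place the jobs of $I$ as late as possible. We give a short proof that the result is optimal on all instances covered by the original statement.

\subsection{Related Work}

For background on the min-max regret criterion, see \cite{kouvelis,survey}. The number of late jobs has been studied under finite lists of due-date scenarios \cite{aissi}, under interval processing times \cite{drwal2}, and under budgeted uncertainty of processing times \cite{goldberg}. For the deterministic problem with arbitrary processing times, a short proof of the Moore--Hodgson algorithm is given in \cite{cheriyan}.

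The closest work is \cite{drwal}, and we know of no other proof or earlier correction of its theorem. All our references are to its arXiv version. The model, the worst-case scenario used in Lemma \ref{lem:regret}, and both sorting rules of the algorithm come from that paper. Its argument consists of an exchange lemma with six cases, a corollary on independent sets of a matroid, and a further argument that moves a job and shifts a block of others.

Our tools are classical, and we prove what we need of them. Formula \eqref{eq:hall} is a special case of the deficiency form of Hall's theorem \cite{ore}. Replacing the inner optimization by its dual is a standard step in min-max regret problems, and underlies the mixed-integer program in \cite{drwal}. Placing a job on the latest free position before its due-date is a textbook rule \cite[Problem 16-4]{cormen}. That one assignment can be best both in the jobs and in the positions it uses, as in Lemma \ref{lem:insert}, is an idea familiar from the Mendelsohn--Dulmage theorem \cite{mendelsohn}.

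\subsection{Contribution of the Paper}

All results concern unit processing times, unit weights and positive integer interval bounds.
\begin{enumerate}[1)]
\item The maximum regret of a schedule is written as a minimum, over a threshold $t$, of a simple count (Section \ref{sec:regret}).
\item The corrected algorithm is shown to minimize this count for every $t$ at once, which proves its optimality (Section \ref{sec:unit}).
\item The exact worst-case guarantee of the uncorrected algorithm is determined (Section \ref{sec:original}).
\end{enumerate}
Sections \ref{sec:form} and \ref{sec:unit} contain the entire optimality proof and rely on no outside result. Section \ref{sec:original} serves only to compare the two algorithms.

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

Let $J=\{1,\ldots,n\}$ be the set of jobs. A \emph{schedule} $\pi$ assigns them bijectively to the positions $0,\ldots,n-1$. Job $j$ starts at its position $\pi^{-1}(j)$ and ends one unit later. Given due-dates $S=(d_1,\ldots,d_n)$, a job is \emph{late} if it ends after its due-date, and \emph{on-time} otherwise. Let $F(\pi,S)$ be the number of late jobs, and let $F^*(S)=\min_\pi F(\pi,S)$.

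For positive integer due-dates, job $j$ is late exactly when $d_j\le\pi^{-1}(j)$, and
\begin{equation}\label{eq:hall}
F^*(S)=\max_{t\ge 0}\bigl(|\{j: d_j\le t\}|-t\bigr).
\end{equation}
Here and below $t$ is an integer. To verify \eqref{eq:hall}, call its right side $m$, and note that $0\le m\le n$. At most $t$ jobs with $d_j\le t$ can be on-time, so $F^*(S)\ge m$. Conversely, number the jobs so that $d_1\le\dots\le d_n$. Taking $t=d_j$ gives $j-m\le d_j$. Hence the jobs $m+1,\ldots,n$ are all on-time if they are run first, in this order.

\subsection{Definition of Uncertain Problem}

Each job now has positive integer bounds $d_j^-\le d_j^+$. A \emph{scenario} is a real vector $S=(d_1,\ldots,d_n)$ with $d_j^-\le d_j\le d_j^+$ for all $j$. The \emph{regret} and the \emph{maximum regret} of $\pi$ are
\[
R(\pi,S)=F(\pi,S)-F^*(S),\qquad Z(\pi)=\max_S R(\pi,S).
\]
The problem \textsc{interval-$d_i$ min-max regret} $1|p_i=1|\sum U_i$ asks for a schedule attaining $Z^*=\min_\pi Z(\pi)$. Rounding the due-dates down gives a scenario with the same late jobs in every schedule, so we only consider integer scenarios.

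\subsection{Computation of Maximum Regret}\label{sec:regret}

Call job $j$ \emph{safe} in $\pi$ if $\pi^{-1}(j)<d_j^-$, that is, if it is on-time in every scenario. Otherwise call it \emph{unsafe}. A threshold $t\ge0$ splits both the jobs and the positions. Job $j$ is \emph{low} if $d_j^+\le t$, and \emph{high} otherwise. The positions not exceeding $t$ form the \emph{front}, and the others form the \emph{back}. Define
\begin{align*}
a_t(\pi)&=\text{the number of safe low jobs},\\
b_t(\pi)&=\text{the number of unsafe high jobs in the back}.
\end{align*}

\begin{lemma}\label{lem:regret}
Every schedule $\pi$ satisfies
\[
Z(\pi)=\min_{t\ge0}\bigl(t+b_t(\pi)-a_t(\pi)\bigr).
\]
\end{lemma}

{\em Proof.}
Write $s_j=\pi^{-1}(j)$, and let $[P]$ be $1$ if $P$ holds and $0$ otherwise. By \eqref{eq:hall},
\begin{equation}\label{eq:regret}
R(\pi,S)=\min_{t\ge0}\Bigl(t+\sum_{j\in J}\bigl([d_j\le s_j]-[d_j\le t]\bigr)\Bigr).
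\end{equation}
We maximize each summand over $d_j^-\le d_j\le d_j^+$.

If $j$ is safe, the first bracket is always $0$. So the choice $d_j=d_j^+$ is best, and it gives $-[d_j^+\le t]$.

If $j$ is unsafe, the choice $d_j=\min\{s_j,d_j^+\}$ is allowed, and it gives $[t<\min\{s_j,d_j^+\}]$. No choice gives more, since the summand is positive only when $t<d_j\le s_j$.

Neither choice depends on $t$. Thus one scenario maximizes all the sums in \eqref{eq:regret} simultaneously, and therefore maximizes the regret. In this scenario the sum for threshold $t$ equals $b_t(\pi)-a_t(\pi)$.
\qed

\section{Solution Algorithm for Unit-Weight Case}\label{sec:unit}

To \emph{insert} job $j$ into a partially filled schedule means to put it on the latest free position smaller than $d_j^-$. If there is no such position, the job is \emph{rejected}.

\begin{lemma}\label{lem:insert}
Starting from the empty schedule, try to insert the jobs of a set $X\subseteq J$ in any order. Let $k\ge0$ be an integer, and suppose that $N$ of the positions $\ge k$ become occupied. Then no schedule has more than $N$ safe jobs of $X$ on positions $\ge k$.
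\end{lemma}

{\em Proof.}
This is clear if all positions $\ge k$ become occupied. Otherwise let $u$ be the first of them that stays free, and let $Y=\{j\in X: d_j^->u\}$. Position $u$ was available to every job of $Y$, so all these jobs were inserted on later positions. Hence $N\ge(u-k)+|Y|$. In any schedule, a safe job of $X$ on a position $\ge k$ either occupies one of the $u-k$ positions $k,\ldots,u-1$, or belongs to $Y$.
\qed

\bigskip

{\bf Algorithm A$'$.}
\begin{enumerate}
\item Starting from the empty schedule, try to insert all jobs, in the order of nondecreasing $d_j^+$.
\item Fill the free positions from left to right with the rejected jobs, in the order of non-increasing $d_j^+$.
\end{enumerate}

Ties are broken arbitrarily. If the free positions are kept in a balanced search tree, the algorithm takes time $O(n\log n)$.

\begin{theorem}\label{thm:main}
For all positive integer bounds $d_j^-\le d_j^+$, Algorithm A$'$ returns an optimal schedule for \textsc{interval-$d_i$ min-max regret} $1|p_i=1|\sum U_i$.
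\end{theorem}

{\em Proof.}
Let $\pi$ be the output and fix $t\ge 0$. By Lemma \ref{lem:regret}, it is enough to show that $\pi$ minimizes $b_t-a_t$ over all schedules. For any schedule $\sigma$ define two more counts:
\begin{align*}
q_t(\sigma)&=\text{the number of safe jobs in the back},\\
e_t(\sigma)&=\text{the number of unsafe low jobs in the front}.
\end{align*}
A low job in the back cannot be safe. Therefore $b_t+q_t$ counts the high jobs in the back, and $a_t+e_t$ counts the low jobs in the front. Adding the high jobs in the front to both counts shows that their difference is
\[
c_t=(\text{number of high jobs})-(\text{number of front positions}),
\]
which does not depend on the schedule. Thus, for every $\sigma$,
\begin{equation}\label{eq:identity}
b_t(\sigma)-a_t(\sigma)=c_t+e_t(\sigma)-q_t(\sigma).
\end{equation}

All jobs inserted in step 1 are safe in $\pi$, and the low jobs are tried first. So $\pi$ maximizes $a_t$, by Lemma \ref{lem:insert} with $X$ the set of low jobs and $k=0$. It also maximizes $q_t$, by the same lemma with $X=J$ and $k=t+1$.

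All unsafe jobs of $\pi$ are placed in step 2, so no unsafe low job precedes an unsafe high job. Hence $b_t(\pi)=0$ or $e_t(\pi)=0$. In the first case $\pi$ minimizes the left side of \eqref{eq:identity}, and in the second case it minimizes the right side.
\qed

\section{Comparison with the Original Algorithm}\label{sec:original}

Call a set of jobs \emph{independent} if all its members are safe in some schedule. These sets form a matroid, so all maximal ones have the same size \cite[Sections 16.4--16.5]{cormen}. The first step of Algorithm A is specified in \cite{drwal} through an auxiliary problem, which the greedy scan solves: find a maximal independent set $I$ with the least sum of the values $d_j^+$.

The solutions of this problem are exactly the sets $G$ that step 1 of Algorithm A$'$ can insert. Indeed, by Lemma \ref{lem:insert}, for every $t$ no independent set has more low jobs than $G$. In particular $G$ has maximum size. The sum of $d_j^+$ over a set equals the sum, over $t\ge0$, of its numbers of high jobs. So $G$ is a solution, and every solution $I$ has as many jobs with each value of $d_j^+$ as $G$ has. Now break ties in favor of $I$. As long as only jobs of $I$ have been inserted, Lemma \ref{lem:insert} shows that the next job of $I$ is not rejected. The equal counts leave no room for other jobs, so $G=I$ by induction on the values of $d_j^+$.

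The two algorithms therefore differ only in the positions they use, and this is the point missed in \cite{drwal}. The exchange argument there permutes the unsafe jobs among the positions they already hold. Corollary 2 of that paper, however, also compares schedules in which these jobs hold different positions. In instance \eqref{eq:example}, job 2 is the only unsafe job of both $(1,3,2)$ and $(1,2,3)$. The worst-case scenarios from Lemma \ref{lem:regret} admit three and two on-time jobs, respectively, contrary to that corollary.

The following guarantee does hold for Algorithm A.

\begin{proposition}\label{prop:original}
On every instance as in Theorem \ref{thm:main}, the output $\rho$ of Algorithm A satisfies $Z(\rho)\le2Z^*+1$. For every integer $z\ge0$ there is an instance with $Z^*=z$ and $Z(\rho)=2z+1$.
\end{proposition}

{\em Proof.}
Take an optimal schedule and a threshold $t$ attaining its minimum in Lemma \ref{lem:regret}. Let $a_t,b_t,q_t,e_t$ be its counts, and let $h$ be the number of high jobs. From \eqref{eq:identity} and $c_t\ge h-t-1$ we obtain
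\begin{align*}
Z^*&=t+b_t-a_t\ge t-a_t,\\
Z^*&=t+c_t+e_t-q_t\ge h-1-q_t.
\end{align*}
The counts $a_t$ and $q_t$ refer to disjoint sets of safe jobs, so $\rho$ has at least $|I|\ge a_t+q_t$ safe jobs. In any scenario, at most $t$ low jobs and $h$ high jobs can be on-time together. Hence
\[
Z(\rho)\le t+h-a_t-q_t\le2Z^*+1.
\]

For tightness, let $k=2z+2$ and $n=2k-1$. Give job $j$ the interval $[1,j]$ if $j\le k$, and $[n,n]$ otherwise. Algorithm A selects $I=\{1,k+1,\ldots,n\}$, which has size $k$, so the jobs $2,\ldots,k$ are always late in $\rho$. All jobs can be on-time when the due-dates equal their upper bounds. Thus $Z(\rho)\ge k-1=2z+1$.

In the schedule $(1,k,k-1,\ldots,2,k+1,\ldots,n)$, the unsafe jobs are $j=2,\ldots,k$, and job $j$ has position $k+1-j$. For $t=z+1$ this gives $a_t=1$ and $b_t=0$, so $Z^*\le z$ by Lemma \ref{lem:regret}. Together with $Z(\rho)\le 2Z^*+1$, these bounds force both equalities.
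\qed

\section{Conclusions}

The unit-weight problem is polynomially solvable, as claimed in \cite{drwal}, but the algorithm given there needs a correction. Once the selected jobs are placed as late as possible, its optimality follows from the threshold formula for the maximum regret and the counting identity \eqref{eq:identity}. Equal weights are needed already in \eqref{eq:hall}, where a single threshold certifies the nominal optimum. We make no claim about arbitrary weights.

\end{document}
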